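\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\Res}{Res}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Dyson's Brownian Motion and Logarithms of Every Order\\ in Critical Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dilatation operator of critical percolation has been predicted to have Jordan blocks of unbounded rank. We study the scaling limit of critical site percolation on the triangular lattice in the annulus $\epsilon<|z|<1$, with $N$ interfaces starting on the outer circle. We consider the probability that two given neighbours reach the inner circle while the others pair off in nested arches, and prove that it has a convergent expansion in powers of $\epsilon$ and $\ln\epsilon$. For $N=6k+2$ the coefficient of $\epsilon^{(N^2-1)/12}$ is a polynomial in $\ln\epsilon$ of degree exactly $k$, whose leading term we compute. Hence any semigroup generator with compact resolvent which reproduces these probabilities has Jordan blocks of unbounded rank. The proof solves a first-passage problem for an elliptic version of Dyson's Brownian motion.
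\end{abstract}

\subsection*{Introduction}

Cardy \cite{C03} observed that when $N$ curves of a critical system are grown simultaneously from the boundary of a disc, the images of their tips perform Dyson's Brownian motion. He used this to connect the dilatation operator $D=L_0+\overline L_0$ of conformal field theory (CFT) with the Calogero-Sutherland hamiltonian. He also stressed that the transfer matrix of a loop model, which records how the curves are connected in the past, is not self-adjoint. In his setting all $N$ curves survive, and the generator is made self-adjoint by a similarity transformation. That sector is now well understood \cite{HL,BLLP}.

Here we ask what becomes of $D$ when the curves may annihilate in pairs. For percolation it is expected to be non-diagonalisable. A Jordan block of rank $k+1$ and eigenvalue $x$ shows itself through terms $\epsilon^x(\ln\epsilon)^k$, where $\epsilon$ is a ratio of scales \cite{Gur}. A block of rank two was identified in \cite{VJS} and one of rank three in \cite{HS}. From the algebra of a lattice spin chain, Gainutdinov, Read, Saleur and Vasseur \cite{GRSV} predicted that the ranks in the bulk theory are unbounded.

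On the rigorous side, Camia and Feng \cite{CF} proved that a single logarithm occurs in four-point connection probabilities, and Cai \cite{Cai} computed it exactly for points on the boundary. To our knowledge no higher power has been established for a connection probability. High powers are known for two other kinds of observable. One is the probability of two disjoint open crossings of a very thin annulus \cite{SXZ}, a limit which probes the boundary spectrum. The other is the law of the number of circuits around a hole \cite{C06,SXZ}. There the logarithms come from differentiating an exponent with respect to the weight of a circuit, so a counter has to be added to the transfer matrix.

Our setting is Cardy's punctured disc. Consider critical site percolation on the triangular lattice in the annulus $\epsilon<|z|<1$, and put $r=\ln(1/\epsilon)$. Let $N=2n$ and $\theta_1<\dots<\theta_N<\theta_1+2\pi$. On the outer circle, let $I_j$ be the arc from $\theta_j$ to $\theta_{j+1}$, and $I_0$ the arc from $\theta_N$ to $\theta_1+2\pi$. Colour these arcs alternately black and white. An interface then starts at each point $e^{i\theta_j}$, and we stop it if it meets the inner circle.

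Let $Q_N(\theta;r)$ be the limit, as the mesh tends to zero, of the probability that the interfaces from $\theta_1$ and $\theta_N$ reach the inner circle, and that $\theta_j$ is joined to $\theta_{N+1-j}$ for $1<j<N$. Equivalently, paths of the appropriate colours join
\begin{equation}\label{paths}
I_j\text{ to }I_{N-j}\quad(1\le j<n),\qquad\text{and each of }I_0,\ I_1\cup I_{N-1}\text{ to the inner circle.}
\end{equation}
This event depends only on connections. On a lattice cylinder its probability is a matrix element of a power of the ordinary connectivity transfer matrix. Our main result is the following.

\begin{theorem}
For every even $N\ge2$, every $\theta$ and $0<\epsilon<1$,
\begin{equation}\label{series}
Q_N(\theta;r)=\sum_x\epsilon^x\,p_x(\theta;r).
\end{equation}
The series converges absolutely, $x$ runs over the numbers $(\nu^2-1)/12+2m$ with integers $\nu,m\ge0$, and each $p_x$ is a polynomial in $r$ of degree at most $\lfloor N/6\rfloor$.

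If $N=6k+2$ and $x_N=(N^2-1)/12$, then $p_{x_N}$ has degree exactly $k$. Its leading term is
\begin{equation}\label{top}
C_k\prod_{i<j}\big|e^{i\theta_i}-e^{i\theta_j}\big|^{1/3}\;r^k,
\qquad
C_k=\frac{3\pi\,(27\pi^2)^k\,\Gamma(2k+\frac23)}{(3k)!\,\big(\sqrt3\,\Gamma(\frac13)^2\big)^{3k+1}} .
\end{equation}
\end{theorem}

Thus $Q_8$ contains $\epsilon^{21/4}\ln\epsilon$, $Q_{14}$ contains $\epsilon^{65/4}(\ln\epsilon)^2$, and so on. We do not construct a space of states for percolation. The following consequence applies to any such construction.

\begin{corollary}
Let $N=6k+2$ and fix $\theta$. Suppose that $Q_N(\theta;r_0+t)=\langle u,e^{-tD}v\rangle$ for some $r_0>0$ and all $t\ge0$, where $e^{-tD}$ is a strongly continuous semigroup on a Banach space, $v$ is a vector and $u$ a bounded functional. If $D$ has compact resolvent, it has a Jordan block of rank at least $k+1$ with eigenvalue $x_N$. If $k\ge1$, then $D$ is not similar to a self-adjoint operator, whether or not its resolvent is compact.
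\end{corollary}

We first characterise $Q_N$ by a first-passage problem for Cardy's process in the annulus, and solve this by a Coulomb gas integral. We then write the solution as a sum of residues, at poles whose order grows with $N$. Several poles contribute to (\ref{top}), and the main difficulty is to show that they do not cancel. A periodicity of the integrand will force their contributions to form a $k$th finite difference.

\subsection*{Multiple SLEs in the annulus}

Define
\[
\eta=\epsilon^{1/12}\prod_{l\ge1}(1-\epsilon^{2l}),\qquad
\Theta(z)=2\sin\frac z2\,\prod_{l\ge1}\frac{(1-\epsilon^{2l}e^{iz})(1-\epsilon^{2l}e^{-iz})}{(1-\epsilon^{2l})^2},\qquad
S=\frac{2\Theta'}{\Theta}.
\]
The zeros of $\Theta$ form the lattice $2\pi\mathbb Z+2ir\mathbb Z$. The modular transformation gives $\eta\sim\sqrt{\pi/r}\,e^{-\pi^2/12r}$ as $r\to0$, and
\begin{equation}\label{modular}
\Theta(z)=\frac r\pi\,e^{z(2\pi-z)/4r}\prod_{l\ge0}
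\frac{(1-e^{-\pi(z+2\pi l)/r})(1-e^{-\pi(2\pi-z+2\pi l)/r})}{(1-e^{-2\pi^2(l+1)/r})^2}.
\end{equation}

We use the following standard consequences of Smirnov's theorem and the Russo-Seymour-Welsh (RSW) estimates \cite{Sm,CN}; see \cite[Sec.~2]{SXZ} for doubly connected domains. The limit $Q_N$ exists, is continuous in $(\theta,r)$, and is invariant under conformal maps and reflections. If an initial piece of the $j$th interface is revealed, the conditional probability of the event is $Q_N$ of the slit annulus. The revealed piece is an annulus SLE$_6$ \cite{Dub,Zhan}, under which $d\theta_j=\sqrt6\,dB$, $d\theta_i=S(\theta_i-\theta_j)dt$ for $i\ne j$, and $dr=-dt$. Hence, as in Dub\'edat's treatment of $N=2$, $Q_N$ is a local martingale for each of the generators
\[
{\cal D}_j=-\partial_r+3\partial_{\theta_j}^2+\sum_{i\ne j}S(\theta_i-\theta_j)\,\partial_{\theta_i}.
\]
If a smooth function $f$ touches $Q_N$ from above (below) at a point, It\^o's formula gives ${\cal D}_jf\ge0$ ($\le0$) there for every $j$. So $Q_N$ is a viscosity solution of $\sum_j{\cal D}_jQ_N=0$. This equation is locally uniformly parabolic with smooth coefficients, so $Q_N$ is smooth. As $r\to\infty$ we have $S(z)\to\cot(z/2)$, and its spatial part becomes the first-passage operator ${\cal L}^\dagger$ of \cite{C03} at $\kappa=6$.

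With $Q_0=0$, the family $F_N=Q_N$ has the following properties.
\begin{enumerate}
\item[(a)] $F_N$ is a smooth solution of $\sum_j{\cal D}_jF_N=0$, and is bounded on $\{r\le r_0\}$ for every $r_0$.
\item[(b)] Let $r$ tend to a positive limit, and $\theta$ to a configuration in which some neighbours coincide but no three points do. If an arc other than $I_n$ shrinks, then $F_N\to0$. If $I_n$ alone shrinks, then $F_N$ tends to $F_{N-2}$ of the remaining points.
\item[(c)] Let $r\to0$ while all the gaps tend to $2\pi/N$. Then $F_2\to1$, and $F_N\to0$ for $N>2$.
\end{enumerate}
Indeed (b) and (c) follow from (\ref{paths}) and RSW. A shrinking arc is unlikely to be joined to a macroscopic distance, and is likely to be surrounded by short paths of both colours. A thin annulus is likely to be crossed from each arc, and is unlikely to contain a long monochromatic path.

\begin{lemma}\label{unique}
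Properties (a)--(c) and $F_0=0$ determine the family $F_N$.
\end{lemma}

\begin{proof}
By induction on $N$, the difference $G$ of two solutions tends to zero in all the limits (b) and (c). Run the diffusion
\[
d\theta_j=\sqrt6\,dB_j+\sum_{i\ne j}S(\theta_j-\theta_i)\,dt,\qquad dr=-N\,dt
\]
until two points collide or $r=0$. Along it $G$ is a bounded martingale, so it is enough to show that its limit vanishes.

While $r$ is bounded below, $S(z)-\cot(z/2)$ is bounded for real $z$. By Girsanov's theorem the process is then equivalent to Dyson's circular Brownian motion with $\beta=2/3$. That process is continuous through collisions, and no three of its particles meet \cite{CL}. So $G\to0$ at a collision, by (b).

Suppose instead that the process survives until $r=0$. By (\ref{modular}), $S'\le-1/r$ on $(0,2\pi)$. The drift vanishes for equally spaced points. Hence the bounded function $U=\sum_{i<j}(\theta_j-\theta_i-2\pi(j-i)/N)^2$ satisfies $\sum_j{\cal D}_jU\le C-2NU/r$. It follows that $\int U\,dt/r$ is almost surely finite, so $U\to0$ along a sequence of times at which $r\to0$. By (c), $G\to0$ along that sequence.
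\end{proof}

\subsection*{A Coulomb gas solution}

We use screening integrals \cite{DF}, which were applied to multiple SLE in \cite{Dub2} and to annulus SLE in \cite{BKT}. Place a charge $-\frac12$ at each $\theta_j$ and a charge $1$ at each of $u_1,\dots,u_n$. For $\frac12<g<1$ put $s=\sum_au_a-\frac12\sum_j\theta_j$ and
\[
\Phi=\prod_{i<j}\Theta(\theta_j-\theta_i)^{g/2}\;
\prod_{a<b}\Big[\frac{\Theta(u_b-u_a)}i\Big]^{2g}\;
\prod_a\Big(\prod_{j\le n}\Theta(u_a-\theta_j)^{-g}\prod_{j>n}\Theta(\theta_j-u_a)^{-g}\Big).
\]
Percolation corresponds to $g=2/3$, which we assume in this section. Other values will be needed later.

Each factor $\Theta(\pm(u-\theta_j))^{-g}$ is taken positive for $u\in(\theta_n,\theta_{n+1})$, and is continued to the strip $|\Im u|<2r$ slit along the rest of the real axis. The function $[\Theta(z)/i]^{2g}$ is taken positive for $z\in(0,2ir)$, and is continued to $0\le\Im z\le2r$, where it is $C^1$.

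Let $\theta_*=(\theta_n+\theta_{n+1})/2$ and $0<\delta\le r$. The hairpin $C^\pm$ runs along straight lines from $\pm\infty-i\delta$ to $\theta_*-i\delta$, then to $\theta_*+i\delta$, then to $\pm\infty+i\delta$. We write $\int_{C}$ for integration against $\prod_a du_a/i$, with $u_1,\dots,u_n$ in this order along $C$. Since $\Phi$ vanishes when consecutive $u$'s meet, Stokes' theorem produces no boundary terms. Thus, given decay at infinity, total derivatives integrate to zero. Also, $C$ may be deformed among paths which cross the real axis in $(\theta_n,\theta_{n+1})$ and on which $\Im u$ does not decrease.

Set
\begin{gather}
A=\int_{\mathbb R}(t^2+\tfrac14)^{-2/3}dt=\frac{\sqrt3\,\Gamma(\frac13)^2}{\Gamma(\frac23)},\notag\\
K(s)=\sqrt{\frac\pi r}\Big(e^{-(s-\pi/2)^2/3r}-e^{-(s+\pi/2)^2/3r}\Big)
=-i\sqrt3\int\sin\frac{\pi\mu}2\;\epsilon^{3\mu^2/4}e^{i\mu s}\,d\mu,\label{K}
\end{gather}
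where the last integral is along any horizontal line.

\begin{lemma}\label{formula}
$Q_N=Z_N$, where $Z_N=A^{-n}\eta^{-1}\int_{C^+}\Phi\,K(s)$.
\end{lemma}

\begin{proof}
The integral converges because $\Phi$ is bounded on the contour and $K$ has Gaussian decay. Also $Z_0=K(0)/\eta=0$. We verify (a)--(c).

\emph{The equation.} We claim that $\Psi=\eta^{-1}\epsilon^{3\mu^2/4}e^{i\mu s}\Phi$ satisfies
\begin{equation}\label{null}
{\cal D}_j\Psi+\sum_a\partial_{u_a}\big(S(u_a-\theta_j)\Psi\big)=0 .
\end{equation}
Let $V=\Theta''/\Theta$ and $E=\partial_r\ln\eta$. The heat equation for $\eta^3\Theta$ reads $\partial_r\ln\Theta=V-3E$. For $x+y+z=0$, the classical identity $(\zeta(x)+\zeta(y)+\zeta(z))^2=\wp(x)+\wp(y)+\wp(z)$ reads
\[
S(x)S(y)+S(y)S(z)+S(z)S(x)=2\big(3E-V(x)-V(y)-V(z)\big).
\]
Let $z_i$ and $e_i$ be the positions and values of the charges other than $\theta_j$, so that $\sum e_i=\frac12$. Put $V_i=V(z_i-\theta_j)$ and $V_{il}=V(z_i-z_l)$. In the spatial part of (\ref{null}), divided by $\Psi$, the terms linear in $\mu$ cancel. By the last identity what remains is
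\[
-\tfrac34\mu^2+\tfrac43\sum_i(e_i^2-e_i)V_i+\tfrac43\sum_{i<l}e_ie_l(V_{il}+V_i+V_l-3E).
\]
On the other hand
\[
\partial_r\ln\Psi=-E-\tfrac34\mu^2-\tfrac23\sum_ie_i(V_i-3E)+\tfrac43\sum_{i<l}e_ie_l(V_{il}-3E).
\]
These agree because $\sum e_i=\frac12$. Integrating (\ref{null}) over $\mu$ and then over the $u_a$, with the contour held fixed locally, gives ${\cal D}_jZ_N=0$.

\emph{The bound.} Take $r\le r_0$ and $\delta=r/2$, and now let $z_i,e_i$ run over all the charges. Put $d(z)=\min\{1,\operatorname{dist}(z,2\pi\mathbb Z)/r\}$. By (\ref{modular}), uniformly for $|\Im z|\le r$,
\[
|\Theta(z)|\asymp r\,d(z)\,e^{x(2\pi-x)/4r},\qquad x=\Re z\bmod 2\pi\in[0,2\pi].
\]
Introduce the periodic height function
\[
H(x)=\sum_{l\in\mathbb Z}\Big(\tfrac12\#\{j:\theta_j<x+2\pi l\}-\#\{a:\Re u_a<x+2\pi l\}\Big).
\]
With integrals taken over a period, and $x_{il}=\Re(z_i-z_l)\bmod2\pi$, we have $\int H=\Re s$ and
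\[
\sum_{i<l}e_ie_l\,x_{il}(2\pi-x_{il})=\Big(\int H\Big)^2-2\pi\int H^2 .
\]
To check this, note that both sides are quadratic forms in a neutral system of charges, and that they agree for a dipole. The right side is unchanged by $H\to H\pm\frac14$. Hence the part of the integrand of $Z_N$ containing $e^{-(s\pm\pi/2)^2/3r}$ is at most a constant times
\begin{equation}\label{bound}
\exp\Big(-\frac\pi r\int h(\pm H)\Big)\prod_{i<l}d(z_i-z_l)^{4e_ie_l/3}\prod_a\frac{|du_a|}r,
\qquad h(x)=\frac{x(2x+1)}3 .
\end{equation}
On $\frac12\mathbb Z$ the function $h$ vanishes at $0$ and $-\frac12$, and is at least $\frac13$ elsewhere. A monotone $\frac12\mathbb Z$-valued function $q$ with unit jumps therefore has $h(q)=0$ on at most one subinterval. This gives the following observation.
\begin{quote}
$(*)$ For such a function on an interval, $\int h(q)$ is at least one third of the distance from any one of its jumps to the nearer end.
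\end{quote}

Consider first the $u_a$ on the horizontal half-lines. The factors $d^{4e_ie_l/3}$ involving them are bounded. Apply $(*)$ between consecutive points of $\{\theta_*,\theta_1,\dots,\theta_N\}+2\pi\mathbb Z$. It shows that the first factor of (\ref{bound}) decays exponentially, on the scale $r$, in the distance from each $\Re u_a$ to this set. If some $u_a$ has made $T$ turns then $H\ge T-C$ everywhere, so the turns are summable too. The integral over these variables is therefore bounded, even if half of the exponent is discarded.

Next consider the $u_a$ on the vertical segment. For these points and the $\theta_j$ write $d(z-\theta_*)=e^{-\sigma(z)}$. For any two of them $d(z-z')\le2e^{-\min(\sigma,\sigma')}$. For a $u$ and a $\theta$ we also have $d(z-z')\ge e^{-\min(\sigma,\sigma')}$. Suppose that $a$ of these $u$'s and $b$ of the $\theta$'s have $\sigma(z)>\sigma$, and put $q(\sigma)=a-b/2$. The exponents of their mutual factors, together with $a$ from the measure, add up to
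\[
\tfrac23\big(q^2-a-\tfrac b4\big)+a=h(q).
\]
The remaining part of (\ref{bound}) is thus at most
\begin{equation}\label{vertical}
C\exp\Big(-\int_0^\infty h(q(\sigma))\,d\sigma\Big)\prod_a d\sigma(u_a).
\end{equation}
Apply $(*)$ on the intervals cut out by $0$ and the $\sigma(\theta_j)$. It shows that (\ref{vertical}) has a bounded integral, again with half of the exponent to spare. This proves (a).

\emph{Collisions.} Suppose an arc other than $I_n$ shrinks, with no triple point. Its ends stay away from $\theta_*$. Their mutual factor $d^{1/3}$ tends to zero, whereas in (\ref{vertical}) it was replaced by a quantity bounded below. So $Z_N\to0$.

Suppose that only $I_n$ shrinks, and let $\ell$ be its length. For $C<\sigma<\ln(r/\ell)$ we have $q=a-1$, and $h(q)\ge\frac13$ unless $a=1$. By (\ref{vertical}) we may therefore assume that one $u$ is within $L\ell$ of $\theta_*$ and that the others are further away than $1/L$. The error is small for large $L$, uniformly as $\ell\to0$.

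Write this $u$ as $\theta_*+i\ell t$. The factors internal to $\{\theta_n,u,\theta_{n+1}\}$, together with $du/i$, tend to $(t^2+\frac14)^{-2/3}dt$. This triple is neutral, so its interaction with every other charge tends to $1$. There is no phase, since for another $u$ on the vertical segment the limiting interaction is positive. The triple also drops out of $s$. Hence $Z_N\to Z_{N-2}$, which proves (b).

\emph{The thin annulus.} If $N>2$, then $H\ge1$ on $(\theta_2,\theta_*)$. The spare half of the exponent in (\ref{bound}) gives $Z_N\to0$.

If $N=2$, the same bound shows that only the first Gaussian of (\ref{K}) contributes, and only for $u=\theta_2+rz/\pi$ with $z$ of order one. By (\ref{modular}) the integrand there tends to $A^{-1}(2\sinh(-z/2))^{-2/3}dz/i$. Collapsing the contour onto the positive axis gives
\[
Z_2\to\frac{\sqrt3}A\int_0^\infty\Big(2\sinh\frac z2\Big)^{-2/3}dz=\frac{\sqrt3\,\Gamma(\frac13)^2}{A\,\Gamma(\frac23)}=1 .
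\]
This proves (c), and Lemma~\ref{unique} applies.
\end{proof}

\subsection*{Expansion in scaling dimensions}

For $\frac12<g<1$ and $\pm\Im\mu>0$ define
\[
B^\pm(\mu)=\int_{C^\pm}\Phi\,e^{i\mu s}.
\]
These are power series in $\epsilon^2$. They converge for $|\epsilon|<e^{-\delta}$, and hence for $|\epsilon|<1$, since $\delta$ may be taken small.

Translate the outermost $l$ points on the upper or the lower half-line of $C^+$ by $2\pi$. This multiplies the integrand by $e^{2\pi il(\mu+gl)}$ or $e^{2\pi il(\mu-gl)}$ respectively. Reduce each gap along the half-lines modulo $2\pi$ and sum the geometric series. We find that
\[
B^+(\mu)\prod_{l=1}^n\big(1-e^{2\pi il(\mu+gl)}\big)\big(1-e^{2\pi il(\mu-gl)}\big)
\]
is a finite sum of integrals over compact sets. It is entire in $\mu$, is $O(e^{C|\mu|})$ locally uniformly in $|\epsilon|<1$, and is continuous in $g$ and analytic in $\theta$. The same holds for $B^-$. So $B^\pm$ are meromorphic. The next lemma locates their true poles.

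\begin{lemma}\label{poles}
$B^+$ and $B^-$ are the same meromorphic function $B=\sum_{m\ge0}\epsilon^{2m}B_m(\mu)$. Its poles lie among the points $j\pm gl$ with $j\in\mathbb Z$ and $1\le l\le n$, and they are simple if $g$ is irrational.

If $g=2/3$ and $B_m$ has a pole of order $p$ at $\mu=\nu/3$, there are integers $l_\pm\ge0$ such that
\begin{equation}\label{order}
p\le\lceil l_-/3\rceil+\lceil l_+/3\rceil,\qquad l_-+l_+\le n,\qquad \nu^2+24m\ge(4l_\pm\pm\nu)^2,
\end{equation}
and $l_\pm\equiv\pm\nu\pmod 3$ unless $l_\pm=0$.
\end{lemma}

\begin{proof}
Let $\Delta=\prod_{i<j}|e^{i\theta_i}-e^{i\theta_j}|^{g/2}$. Write $\theta_j=\varphi_j$ for $j\le n$ and $\theta_j=2\pi+\varphi_j$ for $j>n$. Let the hairpin turn at $\pi$. Then $B^\pm_m/\Delta$ and its Laurent coefficients in $\mu$ are analytic also near $\varphi=0$. The set of configurations is connected, so it suffices to study the Taylor coefficients in $\tau_j=e^{i\varphi_j}-1$.

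Put $y_a=-e^{iu_a}$. At $\epsilon=0$ the integrand is
\begin{equation}\label{trig}
\Delta\,e^{i(gn-\mu)\sum\varphi_j/2}\;\prod_{a,j}\Big(1+\frac{\tau_j}{1+y_a}\Big)^{-g}\;
\prod_ay_a^{g+\mu}(1+y_a)^{-2gn}\prod_{a<b}(y_a-y_b)^{2g}.
\end{equation}
At order $\epsilon^{2m}$ it is multiplied by a symmetric Laurent polynomial in $y$. By the product formula for $\Theta$, in each monomial of this polynomial the positive exponents total at most $m$, and the negative ones at least $-m$.

A Taylor coefficient of the product over $a,j$ in (\ref{trig}) is $\prod_a(1+y_a)^{-M}$ times a symmetric polynomial of degree at most $M$ in each variable, for some integer $M\ge0$. Expand the product of the two polynomials in Jack polynomials $J_\lambda$ of parameter $1/g$, allowing negative parts in $\lambda_1\ge\dots\ge\lambda_n$. This expansion is triangular in the dominance order. Hence the non-increasing sequences $a_l=\lambda_l-M$ and $b_l=-\lambda_{n+1-l}$ satisfy
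\begin{equation}\label{ab}
la_l\le a_1+\dots+a_l\le m,\qquad lb_l\le b_1+\dots+b_l\le m,\qquad a_l+b_{n+1-l}\le0 .
\end{equation}
We now use Kadell's extension of Selberg's integral, in its form on the half-line \cite{Kad,War}:
\begin{multline}\label{kadell}
\int_{y_1>\dots>y_n>0}J_\lambda(y)\prod_ay_a^{g+\mu}(1+y_a)^{-2gn-M}\prod_{a<b}(y_a-y_b)^{2g}\prod_a\frac{dy_a}{y_a}\\
=J_\lambda(1,\dots,1)\prod_{l=1}^n\frac{\Gamma(gl-\mu-a_l)\,\Gamma(gl+\mu-b_l)\,\Gamma(gl)}{\Gamma(gn+gl+M)\,\Gamma(g)} .
\end{multline}
This holds when $\Re\mu$ and $M-\Re\mu$ are large. For such parameters and $\pm\Im\mu>0$, the hairpin $C^\pm$ can be opened into the line $\Re u=\pi$, that is $y>0$. The hairpin integral is analytic in $\Re\mu$ and $M$ for all their real values. So it always equals the right side of (\ref{kadell}). This proves that $B^+=B^-$, and the first assertions about the poles.

Let $g=2/3$ and consider one term (\ref{kadell}). Let $l_-$ be the largest $l$ for which $\Gamma(gl-\mu-a_l)$ is singular, or $0$ if there is none. Define $l_+$ likewise from $\Gamma(gl+\mu-b_l)$. The singular factors of the two kinds have $l\equiv-\nu$ and $l\equiv\nu\pmod3$ respectively, which gives the bound on $p$.

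The arguments of both kinds increase with $l$. The $l$th of the first kind and the $(n+1-l)$th of the second have positive sum. Therefore $l_-+l_+\le n$. Finally (\ref{ab}) gives $m\ge l_\pm(gl_\pm\pm\mu)$, which is the last inequality in (\ref{order}).
\end{proof}

By the maximum principle, for $|\Im\mu|\le1$ we have $|B(\mu)|\le Ce^{C|\mu|}\operatorname{dist}(\mu,\text{poles})^{-p}$, where $p$ bounds the orders of the poles and the distance is to the set $\{j\pm gl\}$. This is locally uniform in $|\epsilon|<1$.

Now take $g=2/3$. Lemma~\ref{formula} and (\ref{K}) express $Q_N$ as an integral of $B^+$ along $\Im\mu=1$. The reflection $z\to-z$ preserves $Q_N$ and $\Phi$, exchanges $C^+$ and $C^-$, and reverses the sign of $K(s)$. So $Q_N$ is also minus the same integral of $B^-$ along $\Im\mu=-1$. Averaging the two,
\begin{equation}\label{residues}
Q_N=-\frac{\sqrt3\,\pi}{A^n\,\eta}\sum_{\nu\in\mathbb Z}\sum_{m\ge0}\ \Res_{\mu=\nu/3}\ \sin\frac{\pi\mu}2\;B_m(\mu)\,\epsilon^{3\mu^2/4+2m}.
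\end{equation}
The bound on $B$ and Cauchy's estimates give absolute convergence.

A pole of order $p$ contributes a polynomial in $r$ of degree less than $p$. In (\ref{order}), either one of $l_\pm$ is zero or their sum is a multiple of $3$. In both cases $p\le\lfloor n/3\rfloor+1$. This proves the first part of the Theorem.

To compare the residues at different poles we need one more identity. It is a Coulomb gas form of the residue relation in Zamolodchikov's recursion for torus conformal blocks \cite{HJS}, and we prove it directly.

\begin{lemma}\label{pairing}
Let $g$ be irrational, $j\in\mathbb Z$ and $1\le l\le n$. Then the residues of $\widehat B(\mu)=\epsilon^{\mu^2/2g}B(\mu)$ at $j+gl$ and $j-gl$ are opposite.
\end{lemma}

\begin{proof}
For $\Im\mu>0$ we have $\sum_{b\in\mathbb Z}\widehat B(\mu+2gb)=\int_{C^+}\Psi$, where now
\[
\Psi=\widetilde\Phi\sum_{b\in\mathbb Z}\exp\Big(\frac g{2r}\Big(s+\frac{ir\mu}g+2irb\Big)^2\Big).
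\]
Here $\widetilde\Phi=e^{-gs^2/2r}\Phi$. By neutrality, $\widetilde\Phi$ is obtained from $\Phi$ on replacing $\Theta(z)$ by $\widetilde\Theta(z)=e^{z^2/4r}\Theta(z)$. We claim that
\begin{equation}\label{cyclic}
\Psi(u_2,\dots,u_n,u_1+2ir)=\Psi(u_1,\dots,u_n).
\end{equation}
By analyticity it is enough to check this when all $\Re u_a=\theta_*$. The sum over $b$ is invariant. By (\ref{modular}), $\widetilde\Theta(it)/i$ is positive on $(0,2r)$ and symmetric under $t\to2r-t$. Also $\ln\widetilde\Theta(z+2ir)=\ln\widetilde\Theta(z)+i\pi$ for $0<\Re z<2\pi$. So the $n$ points $\theta_j$ on the left and the $n$ on the right produce opposite phases, and (\ref{cyclic}) follows.

Take $\delta=r$, and use (\ref{cyclic}) to move the points on the lower half-line up by $2ir$. The points off the vertical segment are then ordered along a path which goes out along the upper half-line and comes straight back. If there are any, transfer the rightmost one between the outgoing and the returning part. Its place in the order and the value of $\Psi$ are unchanged, while its $du$ changes sign. All these contributions therefore cancel, and only the vertical segment remains. Hence $\sum_b\widehat B(\mu+2gb)$ extends to an entire function of $\mu$.

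Put $\mu=j+gl+iy$, multiply by $iy$, and let $y\downarrow0$. The poles are simple, so the bound on $B$ permits passage to the limit term by term. We obtain
\[
\sum_{l'\equiv l\ (\mathrm{mod}\ 2),\ |l'|\le n}\ \Res_{\mu=j+gl'}\widehat B=0\qquad\text{for all }0<\epsilon<1 .
\]
The term $l'$ involves only powers of $\epsilon$ with exponents in $j^2/2g+gl'^2/2+\mathbb Z$. Since $g$ is irrational, these sets are disjoint for different $|l'|$. So the terms $l'=\pm l$ cancel each other.
\end{proof}

\subsection*{The highest logarithm}

We now prove (\ref{top}). Let $g=2/3$ and $n=3k+1$. Since $\epsilon^{1/12}/\eta=1+O(\epsilon^2)$ is a series in $\epsilon^2$, the terms of (\ref{residues}) which contribute to $\epsilon^{x_N}$ have
\[
\nu^2+24m\le4n^2,\qquad\nu^2\equiv4n^2\pmod{24}.
\]
In particular $\nu\equiv\pm2\pmod 6$. Only poles of the maximal order $k+1$ contribute to the coefficient of $r^k$.

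Let us find these poles when $\nu\equiv2\pmod6$. By Lemma~\ref{poles} there are two possibilities.
\begin{itemize}
\item $(l_-,l_+)=(n,0)$. Then (\ref{order}) forces $\nu=2n$ and $m=0$.
\item $l_-\equiv1$ and $l_+\equiv2\pmod3$, with $l_-+l_+=n-1$. The numbers $4l_--\nu$ and $4l_++\nu$ are at most $2n$ and add up to $4n-4$. The first is congruent to $2n$ modulo $6$, so it equals $2n$.
\end{itemize}
In both cases $\nu=4l_--2n$ and $\nu^2+24m=4n^2$. The case $\nu\equiv-2$ is symmetric. So the only poles which matter are at
\[
\mu=\pm\mu_i,\qquad\mu_i=\tfrac23n-4i\quad(0\le i\le k),
\]
in the coefficient $B_m$ with $\frac34\mu_i^2+2m=n^2/3$. (In this section $i$ is an index.) Let $c_i^\pm$ be the coefficient of $(\mu\mp\mu_i)^{-k-1}$ there, and define the moments
\[
M_j^\pm=\sum_{i=0}^kc_i^\pm(\pm\mu_i)^j .
\]

For an entire function $f$ put
\[
R[f]=\sum_{\nu^2+24m=4n^2}\ \Res_{\mu=\nu/3}\ f(\mu)\,B_m(\mu)\,\epsilon^{3\mu^2/4+2m}.
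\]
Let $0\le d\le k$. Suppose that $f$ vanishes to order at least $d$ at every point of this sum, and that $f\sim f_\pm(\mu\mp\mu_i)^d$ at $\pm\mu_i$, with $f_\pm$ independent of $i$. Then
\begin{equation}\label{R}
\epsilon^{-n^2/3}R[f]=\frac{(-3r/2)^{k-d}}{(k-d)!}\big(f_+M^+_{k-d}+f_-M^-_{k-d}\big)+\text{lower powers of }r .
\end{equation}

We claim that $R[f]=0$ for
\[
f(\mu)=\sin^a(\pi\mu/g)\,(1+2\cos2\pi\mu)^b,\qquad a,b=0,1,2,\dots
\]
To see this, first take $g$ irrational and close to $2/3$. Sum the residues of $fB_m\epsilon^{\mu^2/2g+2m}$ over those poles and those $m$ for which the exponent of $\epsilon$ is within $1/100$ of $n^2/3$. Since $f(j+gl)=f(j-gl)$, these residues cancel in pairs by Lemma~\ref{pairing}. At $g=2/3$ all the exponents lie in $\frac1{12}\mathbb Z$. So the poles selected are exactly those which converge to the poles in $R[f]$ as $g\to2/3$. Writing the sum as a finite sum of integrals over fixed small circles, and passing to the limit, proves the claim.

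At $g=2/3$, both $\sin(3\pi\mu/2)$ and $1+2\cos2\pi\mu$ have simple zeros whenever $3\mu\equiv\pm2\pmod6$. The first has the same derivative at all the points $\pm\mu_i$. The second has one derivative at all the $\mu_i$ and the opposite one at the $-\mu_i$. Hence (\ref{R}) gives
\[
M^+_{k-d}+(-1)^bM^-_{k-d}=0\qquad(0\le b\le d\le k).
\]
For $d\ge1$ both parities of $b$ occur. Therefore
\[
M^+_0=\dots=M^+_{k-1}=0,\qquad M^-_k=-M_k^+ .
\]
The $k+1$ nodes $\mu_i$ are equally spaced. The first $k$ equations thus force $c_i^+=(-1)^i\binom ki c_0^+$, and
\[
M_k^+=k!\,4^k\,c_0^+ .
\]
Now apply (\ref{R}) to $f=\sin(\pi\mu/2)$, for which $d=0$ and $f_\pm=\pm(-1)^k\sqrt3/2$. By (\ref{residues}), the coefficient of $\epsilon^{x_N}r^k$ in $Q_N$ is
\begin{equation}\label{almost}
-3\pi\,6^kA^{-n}\,c_0^+ .
\end{equation}

It remains to compute $c_0^+$, which comes from $B_0$ at $\mu=gn$. The exponential in (\ref{trig}) equals $1$ there. Any non-constant Taylor coefficient of the product over $a,j$ in (\ref{trig}) leads to a polynomial of total degree less than $nM$. Then $a_n<0$ and all $b_l\le0$, so the pole of (\ref{kadell}) has order at most $k$. Hence only the constant term contributes, and this is (\ref{kadell}) with $\lambda=0$ and $M=0$.

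At $\mu=gn+\xi$ with $\xi\to0$, the reflection formula shows that this term is asymptotic to
\[
\Gamma(-\xi)\,\frac{\Gamma(gn)}{\Gamma(g)^n}\prod_{l=1}^{3k}\frac{-\pi}{gl\,\sin\pi(gl+\xi)} .
\]
Any three consecutive sines have product asymptotic to $-3\pi\xi/4$. Therefore
\[
c_0^+=-\Delta\,\frac{\Gamma(2n/3)}{\Gamma(2/3)^n}\,\frac{(9\pi^2/2)^k}{(3k)!}.
\]
Substituting this in (\ref{almost}) gives (\ref{top}), and completes the proof of the Theorem.\qed

\medskip
To prove the Corollary, take the Laplace transform in $t$. For large $\Re z$ it equals $\langle u,(z+D)^{-1}v\rangle$. By (\ref{series}) and (\ref{top}) it continues meromorphically to the plane, with a pole of order exactly $k+1$ at $z=-x_N$. A compact resolvent is meromorphic, and the order of its pole at an eigenvalue is the rank of the largest Jordan block there. This gives the first statement. If $D$ is similar to a self-adjoint operator, its resolvent is analytic off the real axis with norm at most $C/|\Im z|$. This excludes a multiple pole, and gives the second.\qed

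\subsection*{Comparison with conformal field theory}

The exponent $x_N$ is the polychromatic $N$-arm exponent \cite{SW}. The product in (\ref{top}) is the weight of Dyson's circular ensemble with $\beta=2/\kappa=\frac13$, the value given by CFT in \cite{C03} and its erratum. It is also the positive eigenfunction of ${\cal L}^\dagger$ which vanishes at collisions. In field-theoretic language, the ordinary $N$-leg operator therefore sits at the bottom of a logarithmic multiplet of rank at least $k+1$. Cardy's similarity transformation symmetrises the sector in which all $N$ curves survive. By the Corollary, no bounded similarity transformation can symmetrise a generator which also describes their annihilation and reproduces $Q_8$.

The spacing $N=6k+2$ has a simple origin. For general $g=4/\kappa$, the poles of $B_0$ at $\mu=gl+j$ correspond to the dimensions
\[
\frac{(gl+j)^2-(1-g)^2}{2g},
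\]
and $j=0$ gives the $2l$-leg operator. At $g=\frac23$ the $k+1$ pairs $(l,j)=(n,0),(n-3,2),\dots,(1,2k)$ all give the same dimension. Each further six curves bring one more exponent into resonance.

This supports the prediction of \cite{GRSV} at the level of observable probabilities. We have not determined the Virasoro modules proposed there, and $k+1$ is only a lower bound for the largest rank at $x_N$, since other connection events may contain higher logarithms. Similar resonances occur for every rational $\kappa$, and it would be interesting to know whether they also survive in the connection probabilities of the corresponding random cluster models.

\begin{thebibliography}{99}
\bibitem{C03} J. Cardy, Stochastic Loewner evolution and Dyson's circular ensembles, J. Phys. A {\bf 36}, L379 (2003); arXiv:math-ph/0301039, with erratum.
\bibitem{HL} V. O. Healey and G. F. Lawler, $N$-sided radial Schramm-Loewner evolution, arXiv:2002.04128.
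\bibitem{BLLP} N. Berestycki, M. Lis, M. Liu and E. Peltola, Uniform spanning trees and random matrix statistics, arXiv:2512.20540.
\bibitem{Gur} V. Gurarie, Logarithmic operators in conformal field theory, Nucl. Phys. B {\bf 410}, 535 (1993).
\bibitem{VJS} R. Vasseur, J. L. Jacobsen and H. Saleur, Logarithmic observables in critical percolation, J. Stat. Mech. L07001 (2012).
\bibitem{HS} Y. He and H. Saleur, A note on the identity module in $c=0$ CFTs, SciPost Phys. {\bf 12}, 100 (2022).
\bibitem{GRSV} A. M. Gainutdinov, N. Read, H. Saleur and R. Vasseur, The periodic $s\ell(2|1)$ alternating spin chain and its continuum limit as a bulk logarithmic conformal field theory at $c=0$, JHEP {\bf 05}, 114 (2015).
\bibitem{CF} F. Camia and Y. Feng, Conformally covariant probabilities, operator product expansions, and logarithmic correlations in two-dimensional critical percolation, arXiv:2407.04246.
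\bibitem{Cai} G. Cai, Boundary four-point connectivities of conformal loop ensembles, arXiv:2603.28161.
\bibitem{SXZ} X. Sun, S. Xu and Z. Zhuang, Annulus crossing formulae for critical planar percolation, arXiv:2410.04767.
\bibitem{C06} J. Cardy, The O$(n)$ model on the annulus, J. Stat. Phys. {\bf 125}, 1 (2006).
\bibitem{Sm} S. Smirnov, Critical percolation in the plane, C. R. Acad. Sci. Paris S\'er. I {\bf 333}, 239 (2001).
\bibitem{CN} F. Camia and C. M. Newman, Commun. Math. Phys. {\bf 268}, 1 (2006); Probab. Theory Relat. Fields {\bf 139}, 473 (2007).
\bibitem{Dub} J. Dub\'edat, Critical percolation in annuli and SLE$_6$, Commun. Math. Phys. {\bf 245}, 627 (2004).
\bibitem{Zhan} D. Zhan, Stochastic Loewner evolution in doubly connected domains, Probab. Theory Relat. Fields {\bf 129}, 340 (2004).
\bibitem{CL} E. C\'epa and D. L\'epingle, Brownian particles with electrostatic repulsion on the circle, ESAIM Probab. Stat. {\bf 5}, 203 (2001); No multiple collisions for mutually repelling Brownian particles, S\'eminaire de Probabilit\'es XL, 241 (2007).
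\bibitem{DF} Vl. S. Dotsenko and V. A. Fateev, Nucl. Phys. B {\bf 240}, 312 (1984).
\bibitem{Dub2} J. Dub\'edat, Euler integrals for commuting SLEs, J. Stat. Phys. {\bf 123}, 1183 (2006).
\bibitem{BKT} S.-S. Byun, N.-G. Kang and H.-J. Tak, Conformal field theory for annulus SLE: partition functions and martingale-observables, Anal. Math. Phys. {\bf 13}, 1 (2023).
\bibitem{Kad} K. W. J. Kadell, The Selberg-Jack symmetric functions, Adv. Math. {\bf 130}, 33 (1997).
\bibitem{War} S. O. Warnaar, $q$-Selberg integrals and Macdonald polynomials, Ramanujan J. {\bf 10}, 237 (2005).
\bibitem{HJS} L. Hadasz, Z. Jask\'olski and P. Suchanek, Recursive representation of the torus 1-point conformal block, JHEP {\bf 01}, 063 (2010).
\bibitem{SW} S. Smirnov and W. Werner, Critical exponents for two-dimensional percolation, Math. Res. Lett. {\bf 8}, 729 (2001).
\end{thebibliography}
\end{document}
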